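\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\relbd}{relbd}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\conv}{conv}

\title{Not everything is possible:\\ facial dimension signatures of graded convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every nonempty finite set of nonnegative integers is known to be the set of dimensions of the faces of some spectrahedron. We ask what happens when the prescribed dimensions must all appear along every maximal chain of faces, as they do for polytopes and positive semidefinite cones. We show that a sequence $d_0<d_1<\dots<d_m$ arises from a closed convex set in this way if and only if its gaps $d_i-d_{i-1}$ are nondecreasing. Each such sequence is realised by $m$ convex quadratic inequalities, and by no fewer. The obstruction requires no regularity of the boundary: if all maximal faces of an $n$-dimensional closed convex set have dimension at least $b$, then its largest nonmaximal proper face, if there is one, has dimension at least $2b-n$. We also give compact realisations for two families of sequences, and close with some open questions.
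\end{abstract}

{\bf MSC:} 52A20, 90C22, 90C25

\section{Introduction}

Optimisation methods often meet the faces of a convex set in chains. Facial reduction and rank reduction, for instance, pass repeatedly from a face to a smaller one. For the most familiar convex sets, the dimensions seen in a complete descent do not depend on the route. They are consecutive integers for a polytope, triangular numbers for the real positive semidefinite cone, and squares for the complex one. In this paper we determine all sequences that can play this role.

Roshchina, Sang and Yost \cite{RSY} showed that the dimensions of the faces of a compact convex set can form any finite set of nonnegative integers containing zero. Roshchina and Tun\c{c}el \cite{RT} realised every nonempty finite set $I$ of nonnegative integers using $|I|-1$ convex quadratic inequalities. Recently, Ma and Sun \cite{MS} prescribed the facial dimensions of a convex body and of its polar independently, and found a restriction when both bodies are facially exposed. These results do not prescribe how the faces are nested. In the sets used in \cite{RT} to realise a general $I$, a chain of nonempty faces has at most three members, however large $I$ is. At the other extreme, modularity of the face lattice is known to be very restrictive, by the work of Barker \cite{Barker} and of Labardini-Fragoso, Neumann-Coto and Takane \cite{LNT}. We are not aware of earlier work on the question studied here.

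Throughout, faces are nonempty. A face of $C$ is \emph{proper} if it differs from $C$, and \emph{maximal} if it is maximal by inclusion among the proper faces. Following \cite{RT}, the \emph{facial dimension signature} of $C$ is the set $I$ of dimensions of its faces. We call $C$ \emph{graded} if every maximal chain of faces contains a face of each dimension in $I$. We write
\[
I=\{d_0<d_1<\dots<d_m\},\qquad g_i=d_i-d_{i-1},
\]
and call $g_1,\dots,g_m$ the \emph{gaps} of $I$. Our first main result characterises the signatures of graded sets.

\begin{theorem}[Not everything is possible]\label{thm:main}
A nonempty finite set $I$ of nonnegative integers is the signature of a graded closed convex set if and only if
\begin{equation}\label{eq:gaps}
g_1\le g_2\le\dots\le g_m.
\end{equation}
In that case, the least number of convex quadratic inequalities whose solution set is graded with signature $I$ is exactly $m=|I|-1$.
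\end{theorem}

Thus, among the $2^{n-1}$ signatures with minimum $0$ and maximum $n\ge1$, the graded ones correspond to the partitions of $n$. It is asked in \cite[Section~4.1]{RT} how many convex quadratic inequalities are needed for the primes, the squares and the triangular numbers. Theorem~\ref{thm:main} settles the graded versions of these questions. The primes $\{0,2,3,\dots\}$ cannot be realised at all, and the other two signatures need exactly $|I|-1$ inequalities.

The harder half of Theorem~\ref{thm:main} is the necessity of \eqref{eq:gaps}. It follows from our second main result, which does not assume that the set is graded.

\begin{theorem}\label{thm:ridge}
Let $C$ be an $n$-dimensional closed convex set all of whose maximal faces have dimension at least $b$. If $C$ has a proper face that is not maximal, then it has such a face of dimension at least $2b-n$.
\end{theorem}

For $n/2\le b<n$ the bound is attained by the product of $\R^{2b-n}$ with two Euclidean balls of dimension $n-b$. The number $2b-n$ is what one expects from intersecting two $b$-dimensional subspaces. However, two faces can have a much smaller intersection than their affine hulls. The Apollonian body of \cite{RSY}, for example, has infinitely many discs as facets, and these touch only at points. The proof has to show that such tangencies cannot occur everywhere once the large faces cover the entire boundary.

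The sets in our general construction are unbounded. We do not know whether \eqref{eq:gaps} and $d_0=0$ always suffice for a compact realisation, but we prove this when $|I|\le3$, when $\max I\le5$, and for two infinite families.

Section~\ref{sec:construction} contains the constructions and the count of inequalities. In Section~\ref{sec:obstruction} we prove Theorem~\ref{thm:ridge} and complete the proof of Theorem~\ref{thm:main}. Open problems are collected in Section~\ref{sec:open}.

\section{General construction}\label{sec:construction}

We first describe the sets, and then verify that they are graded by following the active inequalities along a chain. We write $[m]=\{1,\dots,m\}$.

\subsection{Construction}

To see the idea, consider the subset of $\R^6$ given by
\[
x_j\ge (y_1+jy_2)^2+z^2,\qquad j=1,2,3.
\]
On a face where the $j$th inequality is tight, the quantities $x_j$, $y_1+jy_2$ and $z$ are all constant. The first tight inequality therefore costs three dimensions. The second costs two, since $z$ is already fixed, and the third costs one. The order is irrelevant, and every maximal chain has dimensions $0,1,3,6$.

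In general, suppose that \eqref{eq:gaps} holds and $m\ge1$. Let
\[
a_s=|\{i\in[m]: g_i\ge s\}|,\qquad s=1,\dots,g_m,
\]
so that $a_1=m$. Denote by $\mathcal P_a$ the space of real polynomials in one variable of degree less than $a$. In $\R^{d_0}\times\mathcal P_{a_1}\times\dots\times\mathcal P_{a_{g_m}}$ we define
\begin{equation}\label{eq:S}
S_I=\Big\{(w,p_1,\dots,p_{g_m}) : \sum_{s=2}^{g_m}p_s(j)^2-p_1(j)\le0\ \text{ for all } j\in[m]\Big\}.
\end{equation}
Evaluation of polynomials is the standard way of representing uniform matroids. Here it makes the dimension of a face depend only on the number of tight inequalities.

\subsection{Faces of quadratic systems}

Let $C=\{x: f_j(x)\le0,\ j\in[m]\}$ be nonempty, where $f_j(x)=\ip{A_jx}{x}+\ip{c_j}{x}+\alpha_j$ and $A_j\succeq0$. Put
\[
J(x)=\{j: f_j(x)=0\},\qquad L_J=\{v: A_jv=0,\ \ip{c_j}{v}=0\ \text{ for all } j\in J\}.
\]
The next lemma is a convenient form of facts used in \cite{RT}.

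\begin{lemma}\label{lem:faces}
The minimal face of $C$ containing $x\in C$ is $C\cap(x+L_{J(x)})$, and its dimension is $\dim L_{J(x)}$.
\end{lemma}
\begin{proof}
A point $y\in C$ lies in this face if and only if $x\pm\varepsilon(y-x)\in C$ for small $\varepsilon>0$. For any vector $v$, we have $x\pm\varepsilon v\in C$ for small $\varepsilon>0$ if and only if
\[
\pm\varepsilon\ip{\nabla f_j(x)}{v}+\varepsilon^2\ip{A_jv}{v}\le0\qquad\text{for all } j\in J(x).
\]
Since $A_j\succeq0$, this is equivalent to $v\in L_{J(x)}$.
\end{proof}

It follows that $J(x)$ takes a constant value $J(F)$ on the relative interior of a face $F$, and that
\begin{equation}\label{eq:strict}
F\subsetneq G\quad\Longrightarrow\quad J(G)\subsetneq J(F).
\end{equation}
We say that $j\in J(x)$ can be \emph{released} at $x$ if $\ip{\nabla f_j(x)}{v}<0$ for some $v\in L_{J(x)\setminus\{j\}}$.

\begin{lemma}\label{lem:criterion}
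Suppose that $J(C)=\emptyset$ and that $\dim L_J=d_{m-|J|}$ for every $J\subseteq[m]$. Suppose also that whenever $F\subset G$ are faces with $|J(F)\setminus J(G)|\ge2$, some $j\in J(F)\setminus J(G)$ can be released at a point of $\relint F$. Then $C$ is graded with signature $I$.
\end{lemma}
\begin{proof}
Take such $F$, $G$ and $j$, and let $v$ release $j$ at $x\in\relint F$. For small $\varepsilon>0$ the point $x+\varepsilon v$ lies in $C$ and has active set $J(F)\setminus\{j\}$. By Lemma~\ref{lem:faces}, its minimal face lies strictly between $F$ and $G$. Hence the active sets of consecutive faces in a maximal chain differ by exactly one index.

The largest face in the chain is $C$. The smallest has no relative boundary, so it is an affine subspace. Each $f_j$ is bounded above on this subspace, and so its directions lie in $L_{[m]}$. Its dimension is therefore $d_0$, and its active set is $[m]$. Thus the chain has dimensions $d_0,\dots,d_m$.
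\end{proof}

\subsection{Proof of the existence part of Theorem~\ref{thm:main}}\label{sec:existence}

\begin{proof}
If $m=0$, take $\R^{d_0}$. Otherwise consider the system \eqref{eq:S}. It is strictly satisfied when $p_1=1$ and the other polynomials are zero. The space $L_J$ consists of the tuples in which every $p_s$ vanishes on $J$. By \eqref{eq:gaps}, the indices $i$ with $g_i\ge s$ are the last $a_s$ elements of $[m]$. Hence
\[
\dim L_J=d_0+\sum_s\max\{a_s-|J|,0\}
=d_0+\sum_s|\{i\le m-|J| : g_i\ge s\}|=d_{m-|J|}.
\]
Any active index $j$ can be released, by adding to $p_1$ the polynomial of degree less than $m$ that equals $1$ at $j$ and vanishes on $[m]\setminus\{j\}$. By Lemma~\ref{lem:criterion}, $S_I$ is graded with signature $I$.

Finally, any graded set with signature $I$ has a chain of $m+1$ faces. By \eqref{eq:strict}, it cannot be described by fewer than $m$ convex quadratic inequalities.
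\end{proof}

\subsection{Compact realisations}

\begin{proposition}\label{prop:compact}
Suppose that $d_0=0$ and that the gaps of $I$ are either $(g,\dots,g,g')$ with $g'\ge g$, or $(g,g+1,\dots,g+1)$. Then $I$ is the signature of a compact graded set defined by $m$ convex quadratic inequalities.
\end{proposition}
\begin{proof}
For $m=1$ take a ball, so assume $m\ge2$. In the first case, let $x_1,\dots,x_m\in\R^g$ and $y\in\R^{g'-g}$, and impose
\[
\|x_1\|^2+\|y\|^2\le1,\qquad \|x_j\|^2+\|y\|^2\le2\quad(j\ge2).
\]
The origin is strictly feasible, the ambient dimension is $d_m$, and $\dim L_J=g(m-|J|)$ for $J\ne\emptyset$. If $j\ge2$ is active, then $x_j\ne0$, and $j$ is released by shrinking $x_j$. Any two indices include such a $j$, so Lemma~\ref{lem:criterion} applies.

In the second case, let $x_1,\dots,x_m\in\R^g$, let $z$ range over the subspace $\sum_jz_j=0$ of $\R^m$, and impose
\[
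\|x_j\|^2+(z_j+m)^2\le(m+1)^2\qquad(j\in[m]).
\]
The origin is strictly feasible, and $\dim L_J=g(m-|J|)+\max\{m-|J|-1,0\}=d_{m-|J|}$. Feasible points satisfy $z_j\le1$ for all $j$, and hence also $z_j+m\ge1$. Take $F\subset G$ as in Lemma~\ref{lem:criterion} and $(x,z)\in\relint F$.

If some index $i$ is inactive, any active $j$ is released by decreasing $z_j$ and increasing $z_i$. Suppose instead that $J(F)=[m]$. A point of $\relint G$ has the same coordinates $z_j$ for $j\in J(G)$, and its remaining $z$-coordinates are less than $1$. Since the coordinates sum to zero at both points, we have $z_j<1$ for some $j\notin J(G)$. Then $x_j\ne0$, and $j$ is released by shrinking $x_j$.
\end{proof}

These two families contain every nondecreasing sequence of gaps with $m\le2$ or with sum at most $5$. In particular, together with Theorem~\ref{thm:main}, they show that $\{0,b,n\}$ with $0<b<n$ is the signature of a graded convex body if and only if $n\ge2b$.

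\section{The obstruction}\label{sec:obstruction}

We prove Theorem~\ref{thm:ridge} by working with the polar set, whose normal cones are generated by the exposed faces of $C$. The aim is to find two families of large faces that cross each other. If a face from each family can be continued through a common point, then linear algebra gives the dimension of their intersection. Lemma~\ref{lem:slide} supplies the continuation. Proposition~\ref{prop:uniform} finds the two families when the faces are uniformly large, and a Baire category argument reduces the theorem to that case. Throughout this section $n\ge2$ and $1\le k\le n$.

\subsection{Facts about normal cones}

We write $B(x,r)$ for a closed ball and $\HH^s$ for Hausdorff measure. For a nonempty compact set $K\subset\R^n$ and $u\in\conv K$, let
\[
h_K(x)=\max_{v\in K}\ip{v}{x},\qquad N_K(u)=\{x:\ip{u}{x}=h_K(x)\}.
\]
Thus $x\in N_K(u)$ if and only if $u\in\partial h_K(x)$. We use the following facts, in which $K$ is compact and convex.
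\begin{itemize}
\item[(F1)] If $v$ is a convex combination of points $u_i\in K$ with positive weights, then $N_K(v)=\bigcap_iN_K(u_i)$, and this cone is a face of each $N_K(u_i)$.
\item[(F2)] If $h_K$ is affine on a convex set $X$ and $x\in N_K(u)\cap\relint X$, then $X$ lies in the minimal face of $N_K(u)$ containing $x$.
\item[(F3)] For a convex function $f:\R^n\to\R$ and $1\le j\le n$, the set $\{x:\dim\partial f(x)\ge j\}$ has $\sigma$-finite $\HH^{n-j}$ measure.
\end{itemize}
The first two follow from the nonnegativity of $h_K-\ip{u}{\cdot}$ for $u\in K$. The third is the theorem of Anderson and Klee \cite{AK} (see also \cite[Section~2.2]{Schneider}), which is also the tool behind the restriction in \cite{MS}. We also use repeatedly that intersecting a convex set with an open convex set that it meets does not change its affine hull.

\begin{lemma}\label{lem:thin}
Let $K$ be compact and convex. If $x_0$ lies in a face $\Phi$ of $N_K(u)$ with $\dim\Phi<k$, then every open neighbourhood $U$ of $x_0$ meets a cone $N_K(v)$ of dimension less than $k$.
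\end{lemma}
\begin{proof}
Let $Y=(\lspan\Phi)^\perp$, so that $\dim Y\ge n-k+1$, and put $f(y)=h_K(x_0+y)$ for $y\in Y$. By (F2), the point $(0,f(0))$ is an extreme point of the epigraph of $f$. By Straszewicz's theorem \cite[Theorem~18.6]{Rock}, it is a limit of exposed points. Hence there are $y_1,\xi_1\in Y$ such that $x_0+y_1\in U$ and $y_1$ is the unique minimiser of $f-\ip{\xi_1}{\cdot}$.

For every $\xi\in Y$ close to $\xi_1$, the function $f-\ip{\xi}{\cdot}$ has a minimiser close to $y_1$. Since $\partial f(y)$ is the orthogonal projection of $\partial h_K(x_0+y)$ onto $Y$, the projection of $\partial h_K(U)$ has nonempty interior in $Y$. So $\partial h_K(U)$ does not have $\sigma$-finite $\HH^{n-k}$ measure. On the other hand, $\{v\in K:\dim N_K(v)\ge k\}$ does, by (F3) applied to the distance function of $K$.
\end{proof}

\subsection{Continuing a normal cone across a ridge}

The proof of the next lemma approximates a family of rays by finitely many parallel families. This device is familiar from optimal transport, and a version of it was applied to the faces of convex functions by Caravenna and Daneri \cite{CD}.

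\begin{lemma}\label{lem:slide}
Let $A,A'\subset\R^n$ and $P\subset A\times\R^n$ be nonempty compact sets, with $P$ projecting onto $A$. Suppose that every $(u,z)\in P$ satisfies $z\in N_A(u)$ and
\begin{equation}\label{eq:sep}
\min_{a\in A}\ip{a}{z}>h_{A'}(z).
\end{equation}
Then $R=\{x:h_A(x)=h_{A'}(x)\}$ is a Lipschitz graph over a hyperplane, and $\HH^{n-1}$-almost every point of $R$ has the form
\begin{equation}\label{eq:good}
y+tz\qquad\text{with }(u,z)\in P,\quad y\in N_A(u),\quad t>0.
\end{equation}
\end{lemma}
\begin{proof}
The function $\varphi=h_A-h_{A'}$ is Lipschitz. By \eqref{eq:sep} and compactness, there is $\delta>0$ such that
\[
\varphi(y+tz)\ge\varphi(y)+\delta t\qquad\text{for all }y\in\R^n,\ t\ge0,\ (u,z)\in P.
\]
Hence each level set $R_s=\{\varphi=s\}$ is a Lipschitz graph over $z^\perp$, with a constant independent of $s$ and $z$. Sliding points along $z$ is therefore a uniformly bi-Lipschitz bijection from $R_{-r}$ to $R$. We can choose $\kappa,\beta>0$, independent of $z$ and $r>0$, such that this bijection multiplies $\HH^{n-1}$ by at least $\kappa$ and moves points by at most $\beta r$. We may also assume that a ball of radius $r$ centred on a level set meets it in measure at least $\kappa r^{n-1}$.

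Let $\Gamma$ be the set of points of $R$ of the form \eqref{eq:good}; it is $\sigma$-compact. Fix $x\in R$ and $r>0$. Choose $x'\in R_{-r}\cap B(x,\beta r)$ and put $S=R_{-r}\cap B(x',r)$.

Take a sequence $(u_i,z_i)\in P$ with $(u_i)$ dense in $A$. For a given $\ell$, partition $\R^n$ into Borel sets $X_1,\dots,X_\ell$, placing $y$ in $X_i$ when $i$ is the least index maximising $\ip{u_i}{y}$ over $i\le\ell$. Since $z_i\in N_A(u_i)$, we have $X_i+tz_i\subseteq X_i$ for $t\ge0$. Slide each $S\cap X_i$ along $z_i$ to $R$. The images are disjoint, so their union $S_\ell$ satisfies
\[
S_\ell\subseteq R\cap B(x,(2\beta+1)r),\qquad \HH^{n-1}(S_\ell)\ge\kappa^2r^{n-1}.
\]
The functions $\max_{i\le\ell}\ip{u_i}{\cdot}$ converge to $h_A$ uniformly on $S$. By compactness of $S$ and $P$, a point belonging to infinitely many $S_\ell$ is of the form $y+tz$ with $(u,z)\in P$, $y\in S\cap N_A(u)$ and $t\ge0$. Here $t\ne0$ because $S\cap R=\emptyset$. The reverse Fatou lemma now gives
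\[
\HH^{n-1}\big(\Gamma\cap B(x,(2\beta+1)r)\big)\ge\kappa^2r^{n-1}.
\]
Thus $\Gamma$ has positive lower density at every point of $R$. By the Lebesgue density theorem, $R\setminus\Gamma$ is null.
\end{proof}

\subsection{Uniformly large normal cones}

Let $K$ be compact and convex, and let $\rho>0$. A \emph{witness} for $u\in K$ is a closed $k$-dimensional ball of radius $\rho$ that lies in $N_K(u)$ and has its centre in $B(0,1)$. Let $M_\rho(K)$ be the set of points of $K$ that have a witness. If $u_i\to u$, then any sequence of witnesses for the $u_i$ has a subsequence converging to a witness for $u$. In particular, $M_\rho(K)$ is compact.

\begin{proposition}\label{prop:uniform}
Suppose that $K=\conv M$, where $M=M_\rho(K)$. Let $U$ be an open set and $H$ an open half-space. If there is a point $v\in(K\cap H)\setminus M$ with $N_K(v)\cap U\ne\emptyset$, then there is such a point with
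\[
\dim N_K(v)\ge2k-n-1.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: choosing a chord.} Among all $x\in U$ for which $D=\partial h_K(x)$ meets $H\setminus M$, choose one with $j=\dim D$ least. The extreme points of $K$ lie in $M$, so $j\ge1$. As $H\setminus M$ is open, it contains a point of $\relint D$. All points of $\relint D$ have the same normal cone, and hence $M\cap\relint D=\emptyset$.

Let $\Lambda=\lspan(D-D)$. We choose distinct $p,q\in\relbd D$ such that $(p,q)\subseteq\relint D$ and $D$ has a unique outer unit normal in $\Lambda$ at each of $p$ and $q$. For $j=1$ these are the endpoints of $D$. For $j\ge2$ we also require $[p,q]\subset H$. To achieve this, take a chord parallel to the boundary of $H$ through a point of $H\cap\relint D$, and perturb its endpoints to smooth points of $\relbd D$, which are dense. In both cases we can fix
\[
v_1=\lambda p+(1-\lambda)q\in H\setminus M,\qquad 0<\lambda<1.
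\]
Let $W=\Lambda\cap(p-q)^\perp$, so that $\dim W=j-1$. If $\nu\in\Lambda$ is the outer unit normal at $p$, then $N_K(p)$ projects orthogonally onto $\Lambda$ inside the line $\R\nu$. Since $\ip{\nu}{p-q}>0$, and since the same argument applies at $q$, we get
\begin{equation}\label{eq:transverse}
W\cap\lspan N_K(p)=W\cap\lspan N_K(q)=\{0\}.
\end{equation}

\emph{Step 2: slicing.} Put $K'=K\cap(p+W^\perp)$. Then $\partial h_{K'}(x)=[p,q]$. There is $\varepsilon>0$ such that $v_1+w\in K$ for all $w\in W$ with $\|w\|\le\varepsilon$. Projecting onto $W$ shows that $p+W^\perp$ meets $\relint K$. The sum rule for normal cones \cite[Corollary~23.8.1]{Rock} therefore gives
\begin{equation}\label{eq:sum}
N_{K'}(v)=N_K(v)+W\qquad\text{for all }v\in K'.
\end{equation}
Given $y\in N_{K'}(v)$, call any $y'\in N_K(v)\cap(y+W)$ a \emph{lift} of $y$. If $\pi$ is the orthogonal projection onto $W$, then
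\[
\varepsilon\|\pi y'\|\le\ip{y'}{v-v_1}=\ip{y}{v-v_1}\le\ip{y-x}{v-v_1}.
\]
Since $\pi x=0$, it follows that $\|y'-x\|\le(1+\varepsilon^{-1}\operatorname{diam}K)\|y-x\|$. So all lifts of points sufficiently close to $x$ lie in $U$.

\emph{Step 3: splitting into two families.} We claim that $h_{K'}=h_{M\cap K'}$ near $x$. For $j=1$ this holds because $K'=K$. Let $j\ge2$, and put $\Sigma=\{y':\dim\partial h_K(y')\ge j\}$. By (F3), the projection of $\Sigma$ onto the $(n-j+1)$-dimensional space $W^\perp$ is null, so $\Sigma+W$ is null in $\R^n$. Take $y\notin\Sigma+W$ close to $x$, and $v\in\partial h_{K'}(y)$. Then $v$ is close to $[p,q]$, so $v\in H$. A lift $y'$ of $y$ satisfies $y'\in U$, $v\in\partial h_K(y')$ and $\dim\partial h_K(y')<j$. The minimality of $j$ forces $v\in M$. This proves the claim almost everywhere near $x$, and hence everywhere near $x$ by continuity.

Comparing subdifferentials at $x$ gives $[p,q]=\conv(M\cap[p,q])$, and so $M\cap[p,q]=\{p,q\}$. For $\eta>0$, put
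\[
A=M\cap K'\cap B(p,\eta),\qquad A'=M\cap K'\cap B(q,\eta).
\]
The only maximisers of $\ip{\cdot}{x}$ on $M\cap K'$ are $p$ and $q$. Consequently
\begin{equation}\label{eq:max}
h_A(x)=h_{A'}(x),\qquad h_{K'}=\max\{h_A,h_{A'}\}\ \text{ near }x.
\end{equation}

\emph{Step 4: separating the families.} Let $z$ be the centre of a witness for $p$. The function $\ip{p-q}{\cdot}$ is nonnegative on this witness. If it vanished at $z$, it would vanish on the whole witness, which would then be a witness for $v_1$. Since $v_1\notin M$, we have $\ip{p-q}{z}>0$. The symmetric statement holds for $q$. By compactness of witnesses and \eqref{eq:transverse}, we can now fix $\eta$ so small that:
\begin{itemize}
\item[(i)] inequality \eqref{eq:sep} holds for the centre $z$ of every witness for a point of $A$, and likewise with $A$ and $A'$ exchanged;
\item[(ii)] the direction space of every witness for a point of $A\cup A'$ meets $W$ only at $0$;
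\item[(iii)] $\lambda u+(1-\lambda)u'\in H\setminus M$ for all $u\in A$ and $u'\in A'$.
\end{itemize}

\emph{Step 5: intersecting.} Apply Lemma~\ref{lem:slide} to $(A,A')$ and to $(A',A)$, in each case pairing the points of the first set with the centres of their witnesses. The hypersurface $R$ is the same in both applications and passes through $x$. We obtain $y\in R$, as close to $x$ as we wish, for which both conclusions hold.

In particular $y=y_1+tz$, where $t>0$, $y_1\in N_A(u)$ for some $u\in A$, and $z$ is the centre of a witness $\Delta$ for $u$. The convex cone $N_A(u)$ contains $y_1+t\Delta+W$. By (ii), it contains a ball of dimension $k+j-1$ centred at $y$. The same holds for $N_{A'}(u')$, for some $u'\in A'$.

Intersect these two balls with the hyperplane $(u-u')^\perp$, which contains $y$. By \eqref{eq:max}, the points of this intersection near $y$ lie in $N_{K'}(u)\cap N_{K'}(u')=N_{K'}(v)$, where $v=\lambda u+(1-\lambda)u'$. Using \eqref{eq:sum}, we obtain
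\[
\dim N_K(v)\ge 2(k+j-1)-n-1-(j-1)\ge2k-n-1.
\]
Finally, $v\in H\setminus M$ by (iii), and a lift of $y$ lies in $N_K(v)\cap U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ridge}}

Baire's theorem is used below in the spirit of Sierpi\'nski's theorem on partitions of continua into closed sets \cite{Sierpinski}.

\begin{proof}
Suppose that nonmaximal proper faces exist and that all of them have dimension less than $2b-n$. Note that $2b-n<b$. We may assume that $C\subset\R^n$ and $0\in\interior C$, so that the polar $C^\circ$ is compact. Put
\[
k=b+1,\qquad h=h_{C^\circ},\qquad N(u)=N_{C^\circ}(u),\qquad V=\{x:h(x)>0\}.
\]
The function $h$ is the gauge of $C$. If $N(u)$ meets $V$, then $N(u)\cap V$ consists of the positive multiples of the points of the exposed face $F_u=\{x\in C:\ip{u}{x}=1\}$. The faces of $N(u)$ that meet $V$ correspond to the faces of $F_u$, with dimensions increased by one.

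We call such a cone $N(u)$ a \emph{leaf} when $F_u$ is a maximal face. Every proper face of $C$ lies in a supporting hyperplane, so every maximal face is of the form $F_u$. Our assumptions therefore give:
\begin{itemize}
\item[(L1)] the leaves cover $V$, and a cone $N(u)$ meeting $V$ is a leaf if and only if $\dim N(u)\ge k$;
\item[(L2)] a proper face of a leaf, if it meets $V$, has dimension less than $2k-n-1$, and hence less than $k$.
\end{itemize}

\emph{Reduction.} It suffices to find $\rho'>0$, a compact set $M'\subseteq M_{\rho'}(C^\circ)$, an open ball $U\subseteq V$ and an open half-space $H$ such that $K=\conv M'$ has these properties:
\begin{itemize}
\item[(a)] $N_K(u)\cap U=N(u)\cap U$ for every $u\in M'\cap H$;
\item[(b)] for some $v\in K\cap H$, the cone $N_K(v)$ meets $U$ and has dimension less than $k$.
\end{itemize}
Indeed, $N(u)\subseteq N_K(u)$ for $u\in K$, so $M'\subseteq M_{\rho'}(K)$. By (b), Proposition~\ref{prop:uniform} applies. It gives $v\in(K\cap H)\setminus M_{\rho'}(K)$ such that $N_K(v)$ meets $U$ and has dimension at least $2k-n-1$. Write $v$ as a convex combination of points of $M'$ with positive weights. One of these points, say $u$, lies in $H$. By (F1), $N_K(v)$ is a face of $N_K(u)$. It is a proper face, because $u$ has a witness and $v$ has none. By (a), $N(u)$ is a leaf of the same dimension as $N_K(u)$, and its face $N_K(v)\cap N(u)$ meets $U$ and has the same dimension as $N_K(v)$. This contradicts (L2).

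\emph{Localisation.} Let $E_0$ be the set of points of $V$ lying on the relative boundary of some leaf. It is nonempty, since $C$ has a nonmaximal proper face. Its closure $E$ in $V$ is locally compact. By (L1), the closed sets $\{h=h_{M_\rho(C^\circ)}\}$ cover $V$ as $\rho$ runs through a sequence tending to zero. By Baire's theorem, there are $\rho>0$ and an open ball $U\subseteq V$ centred at some $x_0\in E_0$ such that
\begin{equation}\label{eq:baire}
h=h_1\ \text{ on }E\cap U,\qquad\text{where } M_1=M_\rho(C^\circ),\quad h_1=h_{M_1}.
\end{equation}
The open set $O=\{x\in U:h(x)>h_1(x)\}$ is disjoint from $E$. There are two cases.

\emph{Case 1: $x_0$ is not in the closure of $O$.} Shrink $U$ so that $h=h_1$ on $U$. Take $M'=M_1$ and any $H\supset C^\circ$. Then $h_K=h$ on $U$, which gives (a) and also $\partial h(U)\subseteq K$. By (L2) and Lemma~\ref{lem:thin}, some $N(v)$ of dimension less than $k$ meets $U$. This $v$ lies in $K$, and $N_K(v)\cap U=N(v)\cap U$. Thus (b) holds.

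\emph{Case 2: $x_0$ is in the closure of $O$.} A point $y\in O$ lies in the relative interior of every leaf containing it. By (F2) and (L1), there is exactly one such leaf $L(y)$, and $N(u)=L(y)$ for all $u\in\partial h(y)$. By connectedness,
\begin{equation}\label{eq:complete}
X\cap\lspan L(y)\subseteq L(y)\quad\text{if $X$ is convex, $y\in X$ and $X\cap\relbd L(y)=\emptyset$.}
\end{equation}
This applies, in particular, to every convex $X$ with $y\in X\subseteq O$.

If $y\in O$ is close enough to $x_0$, then $\relbd L(y)$ meets $U$. Otherwise, applying \eqref{eq:complete} with $X=U$ along a sequence $y_i\to x_0$ and passing to a limit, we would find a $k$-dimensional ball centred at $x_0$ on which $h$ is linear. This is excluded by (F2) and (L2).

So there is a nonempty open set $O'\subseteq O$ such that $\relbd L(y)$ meets $U$ for all $y\in O'$. Choose $y_0\in O'$ for which $L_0=L(y_0)$ has least dimension, and choose $r>0$ with $B(y_0,2r)\subseteq O'$. Define
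\[
Q=B(y_0,r),\qquad M'=M_1\cup\partial h(Q),\qquad H=\{u:\ip{u}{y_0}>h(y_0)-\varepsilon\},
\]
with $\varepsilon>0$ still to be chosen. For $y\in Q$, the leaf $L(y)$ contains $B(y,r)\cap\lspan L(y)$, by \eqref{eq:complete}. Rescaling these balls shows that the compact set $M'$ lies in $M_{\rho'}(C^\circ)$ for some $\rho'>0$. For $K=\conv M'$ we have $h_1\le h_K\le h$, and $h_K=h$ on $Q$.

We claim that, for small $\varepsilon$,
\begin{equation}\label{eq:meets}
N(u)\cap\interior Q\ne\emptyset\qquad\text{for all }u\in M'\cap H.
\end{equation}
Since $h_1(y_0)<h(y_0)$, the set $M_1$ misses $H$ for small $\varepsilon$. If the claim fails, there are therefore $y_i\in Q$ and $u_i\in\partial h(y_i)$ with $\ip{u_i}{y_0}\to h(y_0)$ and $L(y_i)\cap\interior Q=\emptyset$. Pass to a subsequence along which $y_i\to y$, $u_i\to u\in\partial h(y_0)$, and the spaces $\lspan L(y_i)$ have constant dimension and converge to a subspace $Y$. Then $y\in Y$ and $B(y,r)\cap Y\subseteq N(u)=L_0$. The choice of $y_0$ gives $\dim Y\ge\dim L_0$, so $Y=\lspan L_0$, and in particular $y_0\in Y$. Hence $\lspan L(y_i)$ meets $\interior Q$ for large $i$. By \eqref{eq:complete} with $X=Q$, so does $L(y_i)$. This contradiction proves \eqref{eq:meets}.

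To verify (a), let $u\in M'\cap H$ and $x\in N_K(u)\cap U$. Take $y\in N(u)\cap\interior Q$; we may assume $y\ne x$. The function $h_K$ equals $\ip{u}{\cdot}$ on $[y,x]$ and equals $h$ near $y$. Thus an initial part of this segment lies in $N(u)=L(y)$, and so $x\in\lspan L(y)$. Moreover, $h_1(y)<\ip{u}{y}$ and $h_1(x)\le h_K(x)=\ip{u}{x}$. By convexity, $h_1<\ip{u}{\cdot}\le h$ on $[y,x)$, which means that $[y,x)\subseteq O$. Now \eqref{eq:complete} gives $[y,x)\subseteq N(u)$, and hence $x\in N(u)$.

To verify (b), take $u_0\in\partial h(y_0)\subseteq M'\cap H$ and $x_1\in U\cap\relbd L_0$. By \eqref{eq:baire}, we have $x_1\in N(w)$ for some $w\in M_1$. Choose $v\in(u_0,w)\cap H$. The cone $N_K(v)=N_K(u_0)\cap N_K(w)$ contains $x_1$. It does not contain $y_0$, because $\ip{w}{y_0}\le h_1(y_0)<h_K(y_0)$. So $N_K(v)\cap L_0$ is a proper face of $L_0$ that meets $U$, and by (a) it agrees with $N_K(v)$ on $U$. By (L2), $\dim N_K(v)<k$.

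Properties (a) and (b) hold in both cases, which completes the proof.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}

\begin{proof}
In view of Section~\ref{sec:existence}, only the necessity of \eqref{eq:gaps} remains. Let $C$ be a graded closed convex set with signature $I$, let $1\le i<m$, and take a face $F$ of dimension $d_{i+1}$. It is a closed convex set, and its faces are the faces of $C$ contained in it. Every chain extends to a maximal one. Hence all maximal faces of $F$ have dimension $d_i$, and the largest dimension of its other proper faces is $d_{i-1}$. Theorem~\ref{thm:ridge} gives $d_{i-1}\ge2d_i-d_{i+1}$, that is, $g_i\le g_{i+1}$.
\end{proof}

\section{Conclusions and open problems}\label{sec:open}

The facial dimensions of polytopes and of positive semidefinite cones have nondecreasing gaps. We have shown that this is forced by gradedness alone, and that it is the only restriction. In particular, convex quadratic inequalities produce every graded signature that arbitrary closed convex sets can produce. Several questions remain.

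\begin{enumerate}
\item Does every signature with $d_0=0$ and nondecreasing gaps have a compact graded realisation? Proposition~\ref{prop:compact} leaves two signatures in dimension six. One of them, $\{0,1,3,6\}$, is realised by the real symmetric $3$-by-$3$ matrices with all eigenvalues in $[0,1]$. The other, $\{0,1,2,4,6\}$, is the first case that we have not decided.

\item Suppose that every maximal face of a closed convex set has codimension at most $c$. Must every gap of its signature be at most $c$? For graded sets this follows from Theorem~\ref{thm:main}.

\item Which pairs of signatures occur for a convex body and its polar when both are graded? Without this requirement, the two signatures can be chosen independently \cite{MS}.
\end{enumerate}

\end{document}
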